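\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\las}{las}
\DeclareMathOperator*{\st}{s.t.}

\begin{document}

\title{On the Failure of Product Inequalities for Sum-of-Squares Bounds Beyond the Schrijver Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Lov\'asz number bounds the Shannon capacity because it is submultiplicative under the strong product. The sum-of-squares bounds $\vartheta^{(r)}$, which descend from the Schrijver function to the independence number, are not submultiplicative. Both ends of this hierarchy nevertheless keep a weaker property: the value on a product is bounded in terms of the values on the factors. We ask whether the levels in between keep it too, and show that none does. For every $r \geq 1$, there are graphs $G$ with $\vartheta^{(r)}(G)$ bounded and $\vartheta^{(r)}(G \boxtimes G)$ arbitrarily large. The same holds for the Lasserre hierarchy from its second level on. We also find the order of the first level that is bounded on products of graphs with independence numbers at most $a_1,\dots,a_k$. It lies between $s/20-2$ and $s$, where $s=\sum_i(a_i-1)$.
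\end{abstract}

\section{Introduction}

For vertices $u,v$ of a finite graph, write $u \sim v$ when they are equal or adjacent. In the \emph{strong product} $G_1 \boxtimes \dots \boxtimes G_k$, the vertices are the tuples $(v_1,\dots,v_k)$ with $v_i \in V(G_i)$, and $u \sim v$ means that $u_i \sim v_i$ for every $i$. Let $G^k$ be the product of $k$ copies of $G$, and let $\alpha$ denote the independence number. The growth rate $\Theta(G)=\sup_k\alpha(G^k)^{1/k}$ is the \emph{Shannon capacity} of $G$ \cite{Shannon}. A graph function $f \geq \alpha$ is an upper bound for $\Theta$ as soon as
\begin{equation}\label{eq:product}
f(G \boxtimes H) \leq f(G)f(H),
\end{equation}
and the best known example is the Lov\'asz number $\vartheta$ \cite{Lovasz}.

Sum-of-squares approximations of the copositive cone \cite{Parrilo,KP} give a hierarchy of tighter bounds
\[
\vartheta(G) \geq \vartheta^{(0)}(G) \geq \vartheta^{(1)}(G) \geq \vartheta^{(2)}(G) \geq \dots \geq \alpha(G),
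\]
in which $\vartheta^{(0)}$ is the Schrijver function $\vartheta'$ \cite{Schrijver}. Bi and Tang \cite{BT} isolated the property of the semidefinite cone that yields \eqref{eq:product} and proved that no larger cone of copositive matrices has it. Ac\'in et al.\ \cite{ADRSW} showed that $\vartheta$ is the only function between $\alpha$ and $\vartheta$ satisfying \eqref{eq:product}, and Sason \cite{Sason} gave a graph with $\vartheta'(G)<\Theta(G)$.

Some control over products survives at both ends of the hierarchy. The independence number $\alpha(G \boxtimes H)$ is less than the Ramsey number $R(\alpha(G)+1,\alpha(H)+1)$ \cite{EMT}. For the Schrijver function, Narang and Tang \cite{NT}, developing a method of Balister et al.\ \cite{BBC}, recently proved that
\begin{equation}\label{eq:quasi}
\vartheta'(G \boxtimes H) \leq \vartheta'(G)^{C\log\vartheta'(G)}\,\vartheta'(H)^{C\log\vartheta'(H)}
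\end{equation}
for non-complete graphs, where $C$ is an absolute constant. This suggests a question that does not seem to have been considered. For $r \geq 1$, is $\vartheta^{(r)}(G \boxtimes H)$ bounded by \emph{any} function of $\vartheta^{(r)}(G)$ and $\vartheta^{(r)}(H)$? A counterexample cannot come from large independent sets in the product, since Ramsey's theorem excludes them.

We show that the answer is no for every $r \geq 1$, because the levels needed for the factors add up, to within a constant factor. Section~\ref{sec:sos} recalls the bounds. In Section~\ref{sec:upper}, we prove that level $s=\sum_i(a_i-1)$ is bounded on all products of graphs with independence numbers at most $a_1,\dots,a_k$. Sections~\ref{sec:random} and~\ref{sec:invariant} prepare the converse. In Section~\ref{sec:optimal}, we prove that every level up to $s/20-2$ is unbounded on these products, and conclude that the Schrijver function is the only level with a product inequality. For instance, $\vartheta^{(1)}$ is exact on every graph $G$ with $\alpha(G)=2$ \cite{KP}, and yet $\vartheta^{(1)}(G^{60})$ can be arbitrarily large for such graphs.

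\section{Sum-of-Squares Bounds for the Independence Number}\label{sec:sos}

In this section, we define the bounds $\vartheta^{(r)}$ and compare them with the Lasserre bounds. Our positive result will be proved for the former and our negative result for the latter, so that each applies to both. We use the following notation:
\begin{itemize}
\item $[n]$ is the set $\{1,\dots,n\}$.
\item $J$ is the all-ones matrix, and $A_G$ is the adjacency matrix of $G$.
\item $\mathcal C_n^{(r)}$ is the cone of symmetric $n \times n$ matrices $Q$ for which $(\sum_vx_v^2)^r\sum_{u,v}Q_{uv}x_u^2x_v^2$ is a sum of squares of polynomials.
\end{itemize}

For a graph $G$ with $n$ vertices, we follow \cite{BT} and set
\begin{equation}\label{eq:conic}
\begin{split}
\vartheta^{(r)}(G)=\inf \quad & \lambda \\
\st \quad & Y-J \in \mathcal C_n^{(r)}, \\
& Y_{vv}=\lambda \quad \text{for all } v, \\
& Y_{uv}=0 \quad \text{for all } u \not\sim v.
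\end{split}
\end{equation}
The original definition in \cite{KP} also requires $Y=\lambda(I+A_G)$. All our results hold for either version.

\begin{definition}
Let $d \geq 1$. A \emph{certificate} of degree $d$ and value $\lambda$ for $G$ is a family of vectors $u_A$ in a Euclidean space, indexed by the independent sets $A$ with $0 \leq |A| \leq d$, such that
\begin{equation}\label{eq:cert}
\lambda-|C|=\Big\|\sum_{A \subseteq C,\ |A| \leq d}u_A\Big\|^2
\end{equation}
for every independent set $C$. The \emph{Lasserre bound} $\las_d(G)$ \cite{Lasserre} is the infimum of these values $\lambda$.
\end{definition}

Equivalently, $\lambda-\sum_vx_v$ agrees, on the indicator vectors of independent sets, with a sum of squares of polynomials of degree at most $d$. A certificate restricts to every induced subgraph, and its value can be raised by adding a coordinate to $u_\emptyset$.

We will work with the Gram matrix $K(A,B)=\langle u_A,u_B\rangle$. M\"obius inversion of \eqref{eq:cert} gives, for every independent set $C$,
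\begin{equation}\label{eq:gram}
\sum_{A \cup B=C}K(A,B)=\begin{cases}
\lambda & \text{if } C=\emptyset, \\
-1 & \text{if } |C|=1, \\
0 & \text{if } |C| \geq 2.
\end{cases}
\end{equation}
Inversion also writes $u_A$ as a signed sum of $2^{|A|}$ of the vector sums in \eqref{eq:cert}, each of norm at most $\sqrt\lambda$. Hence
\begin{equation}\label{eq:beta}
|K(A,B)| \leq \beta \coloneqq 4^d\lambda,
\end{equation}
whatever the size of $G$.

The next lemma is a form of the comparison due to Gvozdenovi\'c and Laurent \cite{GL}. We include a proof that covers the formulation \eqref{eq:conic}.

\begin{lemma}\label{lem:compare}
For every graph $G$ and $r \geq 0$, we have $\las_{r+2}(G) \leq \vartheta^{(r)}(G)$.
\end{lemma}
\begin{proof}
Let $(\lambda,Y)$ be feasible in \eqref{eq:conic}, so that $\lambda \geq 1$. The polynomial attached to $Y-J$ is a sum of squares of polynomials of degree $r+2$. At the indicator vector $x$ of an independent set of size $c$, its value is $c^{r+1}(\lambda-c)$. Now
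\[
\lambda^{r+1}(\lambda-c)=c^{r+1}(\lambda-c)+\sum_{j=0}^r\lambda^{r-j}c^j(\lambda-c)^2,
\]
and $c^j(\lambda-c)^2=(\sum_vx_v^2)^j(\lambda-\sum_vx_v)^2$ is a sum of squares of polynomials of degree $j+1$. Dividing by $\lambda^{r+1}$ gives a certificate of degree $r+2$ and value $\lambda$.
\end{proof}

\section{Weak Product Inequality and Upper Bounds for Strong Products}\label{sec:upper}

Our question concerns the following relaxation of \eqref{eq:product}.

\begin{definition}
A graph function $f$ satisfies a \emph{weak product inequality} if, for every constant $c$, the values $f(G \boxtimes H)$ are bounded over all graphs with $f(G) \leq c$ and $f(H) \leq c$.
\end{definition}

As recalled above, $\vartheta$, $\vartheta'$ and $\alpha$ have this property. (To apply \eqref{eq:quasi} to a complete factor, add an isolated vertex to it.) We will test the other levels on factors with small independence numbers. From now on, fix integers $k \geq 1$ and $a_1,\dots,a_k \geq 2$, and put
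\[
b_i=a_i-1, \qquad s=b_1+\dots+b_k.
\]
Let $\mathcal G$ be the class of all products $G_1 \boxtimes \dots \boxtimes G_k$ with $\alpha(G_i) \leq a_i$ for every $i$. We first show that the Erd\H{o}s--Szekeres proof of Ramsey's theorem \cite{ES} can be carried out at level $s$.

\begin{theorem}\label{thm:upper}
Every $G \in \mathcal G$ satisfies $\vartheta^{(s)}(G) \leq 2^s(k+1)^{s(s+1)/2}$.
\end{theorem}
\begin{proof}
For polynomials $g,h$ in variables $z_v$, $v \in V(G)$, write $g \preceq h$ if $h-g$ becomes a sum of squares after the substitution $z_v=x_v^2$. This holds when $h-g$ is a square or has nonnegative coefficients. Such inequalities can be added, and they can be multiplied by polynomials with nonnegative coefficients. If $y_0,\dots,y_k$ are linear forms with nonnegative coefficients and $j \geq 1$, then
\[
(k+1)\sum_iy_i^{j+1}-\Big(\sum_iy_i\Big)\Big(\sum_iy_i^j\Big)=\sum_{i<l}(y_i-y_l)^2\sum_{m=0}^{j-1}y_i^my_l^{j-1-m} \succeq 0.
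\]
By induction on $r$, it follows that
\begin{equation}\label{eq:mean}
\Big(\sum_iy_i\Big)^{r+1} \preceq (k+1)^r\sum_iy_i^{r+1}.
\end{equation}

For $U \subseteq V(G)$, let $z_U=\sum_{v \in U}z_v$, and let $e_U$ be the sum of $z_uz_v$ over the ordered pairs in $U$ with $u \sim v$. For nonempty $U$, let $\rho(U)=\sum_i(\alpha_i(U)-1)$, where $\alpha_i(U)$ is the independence number of the subgraph of $G_i$ induced by the $i$th coordinates of the elements of $U$. With $\lambda_r=2^r(k+1)^{r(r+1)/2}$, we claim that
\begin{equation}\label{eq:claim}
z_U^{r+2} \preceq \lambda_rz_U^re_U \quad \text{whenever } \rho(U) \leq r.
\end{equation}

If $r=0$, then $U$ is a clique and $e_U=z_U^2$. Let $r \geq 1$ and $v \in U$. Partition $U$ into $U_0=\{u \in U:u \sim v\}$ and $U_1,\dots,U_k$, where $u \in U_i$ if $i$ is the first coordinate with $u_i \not\sim v_i$. For $i \geq 1$, every independent set in the $i$th projection of $U_i$ can be extended by $v_i$. Thus $U_i$ is empty or $\rho(U_i) \leq r-1$. By \eqref{eq:mean} and the induction hypothesis,
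\[
z_U^{r+1} \preceq (k+1)^r\Big(z_{U_0}^{r+1}+\lambda_{r-1}\sum_{i=1}^kz_{U_i}^{r-1}e_{U_i}\Big) \preceq (k+1)^r\big(z_U^rz_{U_0}+\lambda_{r-1}z_U^{r-1}e_U\big).
\]
Multiply by $z_v$ and sum over $v \in U$. The terms $z_vz_{U_0}$ add up to $e_U$, and $(k+1)^r(1+\lambda_{r-1}) \leq \lambda_r$, so we obtain \eqref{eq:claim}.

For $U=V(G)$ and $r=s$, the claim says that $Y=\lambda_s(I+A_G)$ is feasible in \eqref{eq:conic}.
\end{proof}

\section{Random Colorings without Large Monochromatic Cliques}\label{sec:random}

To show that a level proportional to $s$ is necessary, we pass from products to colorings. Each pair in an independent set of a product can be colored by a coordinate that separates it. Fix a degree $d \geq 1$.

\begin{definition}
A \emph{partial coloring} is a finite set of points in which some pairs carry one color from $[k]$. It is \emph{admissible} if, for every $i$, there are no $a_i+1$ points all of whose pairs have color $i$. A set of points is \emph{full} if all its pairs are colored, and a \emph{coloring} is a partial coloring whose whole point set is full. For a finite set $T$, a \emph{$T$-flag} is an admissible coloring of a set $A \supseteq T$ with $|A| \leq d$, taken up to isomorphisms that fix every point of $T$.
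\end{definition}

If $w$ is a function of $T$-flags and $A \supseteq T$ is a full set of size at most $d$, then $w(A)$ denotes its value on the flag induced on $A$.

Admissible colorings have bounded size by Ramsey's theorem. Nevertheless, the next lemma gives a random admissible coloring of $2d$ points that resembles a sample from a very large one. It satisfies, with room to spare, the Cauchy--Schwarz inequalities used in Razborov's flag algebras \cite{Razborov}.

\begin{lemma}\label{lem:random}
Suppose $s \geq 20d$. There are $\delta>0$ and a random admissible coloring of $[2d]$, whose distribution is invariant under permutations of the points, such that
\begin{equation}\label{eq:positive}
\EE\langle w(A),w(B)\rangle \geq \delta\,\EE\|w(A)\|^2
\end{equation}
for all $d$-element sets $A,B \subseteq [2d]$ and every function $w$ from $(A \cap B)$-flags to a Euclidean space.
\end{lemma}
\begin{proof}
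Let $\mathcal X$ be the set of admissible colorings of $[d]$. It is nonempty: assign colors to the points, using color $i$ at most $b_i$ times, and give each pair the color of its smaller point.

The first step is to build from each $\chi \in \mathcal X$ a random coloring of $[2d]$ that is rarely inadmissible. Call the points of $\chi$ \emph{labels}. A color $i$ is \emph{light} at a label $\ell$ if fewer than $b_i/4$ pairs containing $\ell$ have color $i$ in $\chi$. The numbers $b_i$ of the other colors add up to at most $4d$. For each label, list its light colors as $i_1,\dots,i_h$, with the largest $b_i$ last. Then
\begin{equation}\label{eq:light}
hb_{i_h} \geq s-4d.
\end{equation}
Let $y_1,\dots,y_d$ be independent exponential variables of mean $1$, and let $p=y/\sum_\ell y_\ell$. Given $p$, each point of $[2d]$ independently receives a label with distribution $p$ and an independent uniform string in $\{0,1\}^k$. Two points with different labels get the color that $\chi$ gives to those labels. For two points with the same label, we use the list of that label. They get color $i_j$ if their strings first differ at a position $j<h$, and color $i_h$ if their first $h-1$ digits agree.

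Let $\mathcal B$ be the event that this coloring is inadmissible. We claim that
\begin{equation}\label{eq:bad}
\Pr(\mathcal B \mid \chi) \leq \varepsilon \coloneqq 32^{-d}.
\end{equation}
Fix all the labels and a set $C \subseteq [2d]$. Suppose that, for some choice of strings, all pairs in $C$ have color $i$ and $|C|=b_i+2$. In particular, $b_i \leq 2d$. Split $C$ by label into nonempty classes of sizes $n_1,\dots,n_q$. All pairs of these $q$ labels have color $i$ in $\chi$, so $q<|C|$ and some class has at least two points. Color $i$ is light at the label of that class, whence $q-1<b_i/4$ and
\[
\sum_{j=1}^q(n_j-2)=b_i-2(q-1)>b_i/2.
\]
Thus some classes have at least three points, and the sum of $n_j-1$ over these classes exceeds $b_i/2$. Within a label, each of the colors $i_1,\dots,i_{h-1}$ forms a bipartite graph. In every class of at least three points, we must therefore have $i=i_h$, and all strings must agree in their first $h-1$ digits. In particular, $i$ is determined by $C$ and the labels. The agreement has probability $2^{-(h-1)(n_j-1)}$, independently for different classes. By \eqref{eq:light}, the probability that $C$ is a forbidden clique is at most
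\[
2^{-((s-4d)/b_i-1)b_i/2} \leq 2^{3d-s/2}.
\]
Summing over the $2^{2d}$ sets $C$ and using $s \geq 20d$ proves \eqref{eq:bad}.

The second step is to choose the distribution of $\chi$. For $\chi,\chi' \in \mathcal X$, let $F(\chi,\chi')$ be the probability, given $\chi$, that $\mathcal B$ occurs and the first $d$ points are colored as $\chi'$. The row sums of $F$ are at most $\varepsilon$, so the series of row vectors
\[
\sum_{m \geq 0}(2\varepsilon)^{-m}\mathbf 1^{\top}F^m
\]
converges. Normalize it to a probability vector $\mu$. Then $\mu$ is strictly positive and
\begin{equation}\label{eq:mu}
\mu F \leq 2\varepsilon\mu
\end{equation}
entrywise. It is invariant under permutations of $[d]$, because $\mathbf 1$ and every row of $F$ are. Draw $\chi$ from $\mu$, carry out the first step, and write $\EE_0$ for the resulting expectation. The coloring in the lemma will be this one conditioned on being admissible.

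The last step is to verify \eqref{eq:positive}. By symmetry, assume $A=[d]$. Let $T=A \cap B$ and $j=d-|T|$. Extend $w$ by zero to inadmissible colorings, and put
\[
W=\sum_{\chi \in \mathcal X}\mu(\chi)\|w(\chi)\|^2.
\]
Given $\chi$, $p$, and the labels and strings on $T$, the vectors $w(A)$ and $w(B)$ are independent and have the same mean. Summing over the labels of $A \setminus T$ shows that this mean is $g(p)$, where $g$ is a homogeneous polynomial of degree $j$ whose vector coefficients depend on $\chi$ and on the data on $T$. Keeping only the injective labelings $\ell:T \to [d]$, we get
\begin{equation}\label{eq:inj}
\EE_0\langle w(A),w(B)\rangle \geq \sum_\chi\mu(\chi)\sum_{\ell \text{ injective}}\EE_0\Big[\|g(p)\|^2\prod_{v \in T}p_{\ell(v)}\Big],
\end{equation}
where the expectation on the right is over $p$ and the strings on $T$.

Fix $\chi$, $\ell$ and these strings, and let $U=[d] \setminus \ell(T)$, so that $|U|=j$. The coefficient of $\prod_{l \in U}y_l$ in $g(y)$ is $j!\,w(\chi^\ell)$, where $\chi^\ell$ is the pullback of $\chi$ by any permutation of $[d]$ extending $\ell$. Every other monomial of degree $j$ misses some $y_l$ with $l \in U$. Let $Z=\prod_{l \in U}(y_l-1)$. Averaging only over the variables $y_l$ with $l \in U$, we find that $Z^2$ has mean $1$ and $Zg(y)$ has mean $j!\,w(\chi^\ell)$. The Cauchy--Schwarz inequality, followed by averaging over the remaining variables, gives
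\[
\EE_0\Big[\|g(y)\|^2\prod_{v \in T}y_{\ell(v)}\Big] \geq (j!)^2\|w(\chi^\ell)\|^2.
\]
The polynomial in brackets is homogeneous of degree $d+j$. The gamma variable $\sum_ly_l$ is independent of $p$, and its moment of order $d+j$ is $(2d+j-1)!/(d-1)!$. Replacing $y$ by $p$ therefore divides the expectation by this number. There are $d!/j!$ injections $\ell$, and $\mu$ is invariant, so \eqref{eq:inj} yields
\[
\EE_0\langle w(A),w(B)\rangle \geq \frac{(d-1)!\,d!\,j!}{(2d+j-1)!}\,W \geq 3^{-(2d+j-1)}W \geq 3 \cdot 27^{-d}W.
\]
On the other hand, the symmetry between $A$ and $B$ and inequality \eqref{eq:mu} give
\[
\EE_0\big[1_{\mathcal B}\langle w(A),w(B)\rangle\big] \leq \EE_0\big[1_{\mathcal B}\|w(A)\|^2\big]=\sum_{\chi'}(\mu F)(\chi')\|w(\chi')\|^2 \leq 2 \cdot 32^{-d}W.
\]
Subtracting and dividing by $1-\Pr(\mathcal B)$, we obtain $\EE\langle w(A),w(B)\rangle \geq 27^{-d}W$ for the conditioned coloring. This proves \eqref{eq:positive} with $\delta=27^{-d}\min_\chi\mu(\chi)$.
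\end{proof}

\section{Invariant Certificates}\label{sec:invariant}

A certificate may use every detail of its graph, whereas Lemma~\ref{lem:random} only concerns functions of color patterns. In this section, we close the gap under the following assumption:
\begin{equation}\label{eq:assume}
\text{every graph in $\mathcal G$ has a certificate of degree $d$ and value $\lambda$.}
\end{equation}
We use a theorem of Herwig \cite{Herwig} on graphs without large cliques, stated here for their complements.

\begin{theorem}[Herwig]\label{thm:herwig}
Let $a \geq 2$. Every finite graph $G$ with $\alpha(G) \leq a$ is an induced subgraph of a finite graph $H$ with $\alpha(H) \leq a$ such that every isomorphism between two induced subgraphs of $G$ extends to an automorphism of $H$.
\end{theorem}

Let $A,B$ be full sets of size at most $d$ in an admissible partial coloring. The \emph{type} of $(A,B)$ is the isomorphism class of the partial coloring induced on $A \cup B$, with the subsets $A$ and $B$ marked. There are finitely many types.

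\begin{lemma}\label{lem:type}
Under \eqref{eq:assume}, there is a real function $K$ of types with the following property. In every admissible partial coloring, the matrix $K(A,B)$, indexed by the full sets of size at most $d$, is positive semidefinite, satisfies \eqref{eq:beta}, and satisfies \eqref{eq:gram} for every full set $C$.
\end{lemma}
\begin{proof}
For $m \geq 2d$, let $\Gamma_m$ be the disjoint union of one copy of each admissible partial coloring with at most $m$ points. Let $G_i$ be the graph on $\Gamma_m$ whose nonedges are the pairs of color $i$. Then $\alpha(G_i) \leq a_i$. Extend $G_i$ to $H_i$ by Theorem~\ref{thm:herwig}, so that $H=H_1 \boxtimes \dots \boxtimes H_k$ belongs to $\mathcal G$. Take the Gram matrix of a certificate for $H$ and average it over the automorphisms of $H$. This preserves positive semidefiniteness, \eqref{eq:gram} and \eqref{eq:beta}.

Identify each point $v$ of $\Gamma_m$ with the vertex $(v,\dots,v)$. A subset of $\Gamma_m$ is then independent in $H$ exactly when it is full. An isomorphism between the partial colorings on two subsets of $\Gamma_m$ extends to an automorphism of each $H_i$, and hence, coordinatewise, to an automorphism of $H$. On the full sets of $\Gamma_m$, the averaged matrix is therefore a function $K_m$ of the type. It has the required property for all admissible partial colorings with at most $m$ points. By \eqref{eq:beta}, a subsequence of $(K_m)$ converges, and we let $K$ be its limit.
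\end{proof}

Positive semidefiniteness on arbitrarily large partial colorings forces $K$ to ignore part of the type.

\begin{lemma}\label{lem:cross}
The value $K(A,B)$ is unchanged if all colors between $A \setminus B$ and $B \setminus A$ are erased.
\end{lemma}
\begin{proof}
Let $T=A \cap B$, and assume $A \neq T$, since otherwise there is nothing to erase. Let $\Delta$ be the difference between the two values. Form a partial coloring from $B$ and $2M$ copies $A_1,\dots,A_{2M}$ of $A$, where any two of these sets intersect exactly in $T$. For $m \leq M$, color the pairs between $A_m \setminus T$ and $B \setminus T$ as in the original pair $(A,B)$. Leave all remaining pairs uncolored. Every full set lies in some $A_m \cup B$, so this partial coloring is admissible.

Take Gram vectors for $K$ on it, and let $u=\sum_{m \leq M}u_{A_m}-\sum_{m>M}u_{A_m}$. Then $\langle u,u_B\rangle=M\Delta$. All pairs $(A_m,A_{m'})$ with $m \neq m'$ have the same type, so
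\[
\|u\|^2=2M\big(K(A_1,A_1)-K(A_1,A_2)\big) \leq 4M\beta.
\]
Hence $|\Delta| \leq 2\beta/\sqrt M$ for every $M$, and $\Delta=0$.
\end{proof}

We can now express $K$ through functions of flags. The decomposition below is modeled on that of Hoeffding \cite{Hoeffding}. Related descriptions are known for symmetric sums of squares \cite{RSST} and for unitary representations of automorphism groups of homogeneous structures \cite{Tsankov}.

\begin{lemma}\label{lem:flags}
For each set $T$ with $|T| \leq d$, there is a function $v_T$ from $T$-flags to a Euclidean space such that
\begin{equation}\label{eq:flags}
K(A,B)=\sum_{T \subseteq A \cap B}\langle v_T(A),v_T(B)\rangle
\end{equation}
for all full sets $A,B$ of size at most $d$ in any admissible partial coloring.
\end{lemma}
\begin{proof}
Let $\phi,\psi$ be $T$-flags that agree on $T$. For $R \subseteq T$, let $\kappa_R(\phi,\psi)$ be the value of $K$ on copies of $\phi$ and $\psi$ that are glued along $R$ and otherwise disjoint, with no further colored pairs. Define
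\[
L_T(\phi,\psi)=\sum_{R \subseteq T}(-1)^{|T \setminus R|}\kappa_R(\phi,\psi).
\]
For full sets $A,B$ and $R \subseteq T \subseteq A \cap B$, the number $\kappa_R(A,B)$ does not depend on $T$. Lemma~\ref{lem:cross} and M\"obius inversion therefore give
\[
K(A,B)=\kappa_{A \cap B}(A,B)=\sum_{T \subseteq A \cap B}L_T(A,B).
\]
It remains to show that $L_T$ is positive semidefinite on the flags extending any given admissible coloring $\tau$ of $T$. Its Gram vectors then define $v_T$ on those flags.

Start with the points $T \times \{\pm1\}$, and color two of them according to $\tau$ whenever their first coordinates differ. Each $\sigma \in \{\pm1\}^T$ gives a copy $T_\sigma=\{(t,\sigma_t):t \in T\}$ of $T$. For every $\sigma$, every flag $\phi$ extending $\tau$, and every $m \in [M]$, extend $T_\sigma$ by new points to a copy $A_{\phi,\sigma,m}$ of $\phi$. Color no other pairs. Every full set lies in one of these copies, so the partial coloring is admissible. Take Gram vectors for $K$ on it and set
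\[
x_\phi=\frac1M\sum_{m=1}^M\sum_\sigma\Big(\prod_{t \in T}\sigma_t\Big)u_{A_{\phi,\sigma,m}}.
\]
For distinct triples $(\phi,\sigma,m)$ and $(\psi,\sigma',m')$, the two copies are glued exactly along $R=\{t:\sigma_t=\sigma'_t\}$. Their inner product is $\kappa_R(\phi,\psi)$ by Lemma~\ref{lem:cross}, and the product of their signs is $(-1)^{|T \setminus R|}$. Each $R$ arises from $2^{|T|}$ pairs $(\sigma,\sigma')$. Equal triples account for at most $2^{|T|}M$ terms, each with weight $M^{-2}$. Consequently,
\[
\lim_{M \to \infty}\langle x_\phi,x_\psi\rangle=2^{|T|}L_T(\phi,\psi),
\]
so $L_T$ is a limit of positive semidefinite matrices.
\end{proof}

\section{Optimality of the Schrijver Function}\label{sec:optimal}

We now evaluate the invariant certificate on the random coloring. The outcome is that the level in Theorem~\ref{thm:upper} has the right order, for every number of factors and all independence numbers.

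\begin{theorem}\label{thm:lower}
If $1 \leq d \leq s/20$, then $\las_d$ is unbounded on $\mathcal G$. Consequently, $\vartheta^{(r)}$ is unbounded on $\mathcal G$ for $0 \leq r \leq s/20-2$. If $a_1=\dots=a_k=a$, both statements hold already for the powers $G^k$ with $\alpha(G) \leq a$.
\end{theorem}
\begin{proof}
Suppose that $\las_d$ is bounded on $\mathcal G$. Then \eqref{eq:assume} holds for some $\lambda$, and we obtain $K$ and $v_T$ from Lemmas~\ref{lem:type} and~\ref{lem:flags}.

Let $N \geq 2d$. Give each set $C \subseteq [N]$ of size at most $2d$ a random admissible coloring, by pulling back the coloring of Lemma~\ref{lem:random} along an injection $C \to [2d]$. By permutation invariance, these distributions do not depend on the injections and are consistent under restriction. Thus the expectation of any quantity that involves at most $2d$ points is well defined. No coloring of all of $[N]$ is needed. Taking expectations in \eqref{eq:gram}, summing over $C$, and applying \eqref{eq:flags}, we get
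\begin{equation}\label{eq:sum}
\lambda-N=\sum_{A,B}\EE K(A,B)=\sum_TS_T, \qquad S_T=\sum_{A,B \supseteq T}\EE\langle v_T(A),v_T(B)\rangle,
\end{equation}
where $A,B,T$ range over the subsets of $[N]$ of size at most $d$.

Fix $T$. For a $T$-flag on a set $A'$ of exactly $d$ points, define
\[
w(A')=\sum_{T \subseteq A \subseteq A'}\binom{N-|A|}{d-|A|}^{-1}v_T(A).
\]
The binomial coefficient counts the $d$-element supersets of $A$ in $[N]$. Hence
\[
S_T=\sum_{\substack{A',B' \supseteq T \\ |A'|=|B'|=d}}\EE\langle w(A'),w(B')\rangle.
\]
The number $D=\EE\|w(A')\|^2$ is the same for all $A'$. The terms with $A' \cap B'=T$ are at least $\delta D$ by Lemma~\ref{lem:random}. The other terms are at least $-D$, and they form a fraction at most $\eta=d^2/(N-d)$ of all terms. So $S_T \geq 0$ whenever $(1-\eta)\delta \geq \eta$. Since $\delta$ does not depend on $N$, $T$ or $w$, equation \eqref{eq:sum} gives $\lambda-N \geq 0$ for all large $N$, a contradiction.

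The statement about $\vartheta^{(r)}$ follows from Lemma~\ref{lem:compare}. If all $a_i$ equal $a$, let $G$ be the join of $G_1,\dots,G_k$, obtained from their disjoint union by adding all edges between different parts. Then $\alpha(G) \leq a$, and $G^k$ contains $G_1 \boxtimes \dots \boxtimes G_k$ as an induced subgraph, so its Lasserre bound is at least as large.
\end{proof}

This answers the question of the introduction, and it also covers every bound that lies between two levels of the hierarchy.

\begin{theorem}\label{thm:main}
Suppose a graph function $f$ is bounded on the graphs with independence number at most $2$, and $f \geq \las_d$ for some fixed $d$. Then there are graphs $H_1,H_2,\dots$ with
\[
\sup_nf(H_n)<\infty, \qquad \lim_{n \to \infty}f(H_n \boxtimes H_n)=\infty.
\]
In particular, no weak product inequality holds for $\vartheta^{(r)}$ with $r \geq 1$, for any $f$ with $\vartheta^{(r)} \leq f \leq \vartheta^{(1)}$, or for $\las_d$ with $d \geq 2$.
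\end{theorem}
\begin{proof}
Let $M_j$ be the supremum of $f(G^{2^j})$ over all graphs with $\alpha(G) \leq 2$. By assumption, $M_0$ is finite. By Theorem~\ref{thm:lower} with all $a_i=2$, we have $M_j=\infty$ once $2^j \geq 20d$. Choose $j$ with $M_j<\infty=M_{j+1}$, and choose graphs $G_n$ with $\alpha(G_n) \leq 2$ and $f(G_n^{2^{j+1}}) \to \infty$. The graphs $H_n=G_n^{2^j}$ have the required properties.

For the last statement, let $\alpha(G) \leq 2$. Theorem~\ref{thm:upper} with $k=s=1$ gives $\vartheta^{(1)}(G) \leq 4$. Also $\las_2(G) \leq 2$, because M\"obius inversion writes $\sqrt{2-|C|}$ as $\sum_{A \subseteq C}u_A$ on the independent sets of $G$. Together with Lemma~\ref{lem:compare}, this verifies the assumptions in each case.
\end{proof}

In view of \eqref{eq:quasi}, the bound $\vartheta^{(r)}$ satisfies a weak product inequality if and only if $r=0$. In terms of cones, the semidefinite cone gives the exact inequality \eqref{eq:product}, the cone $\mathcal C_n^{(0)}$ gives a quasi-polynomial one, and no choice of cones between $\mathcal C_n^{(1)}$ and a fixed $\mathcal C_n^{(r)}$ gives any. The copositive cone, whose bound is $\alpha$, recovers one through Ramsey's theorem. Theorems~\ref{thm:upper} and~\ref{thm:lower} locate the level at which that theorem becomes visible to the hierarchy.

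We have not optimized the constant $20$, and the exact threshold is not determined here. Because of the compactness step in Lemma~\ref{lem:type}, our proof also gives no estimate for the number of vertices of the graphs $H_n$. Finally, Theorem~\ref{thm:upper} suggests that a product inequality might be restored by raising the level. We do not know whether $\vartheta^{(r+r')}(G \boxtimes H)$ is bounded by a function of $\vartheta^{(r)}(G)$ and $\vartheta^{(r')}(H)$ for all fixed $r$ and $r'$.

\end{document}
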